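# Orders of Convergence of Stable Linear Quantum Systems to Static Bogoliubov Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular perturbation of a linear quantum system can leave behind a static Bogoliubov component, which is not physically realizable. This paper asks how closely such a component with $r$ squeezers can be reproduced, in gain and phase on a fixed frequency band, by a stable physically realizable system with $n$ oscillators and rates at most $1/\varepsilon$. Standard singular perturbations with stable slow and fast dynamics have error of order exactly $\varepsilon$. The least possible error has order exactly $\varepsilon^{\lfloor 2n/r\rfloor}$. If the field couplings are passive and $n\ge r$, the error is at least a constant times $\varepsilon^{n/(r+1)+1/2}$. This order is attained for $r=1$ and every $n$, and for every $r$ when $n=k(r+1)$ with $k\ge3$. No uniform stability margin is imposed.

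## I. Introduction

Linear quantum systems serve as both plants and controllers in coherent quantum feedback control. Such a model describes an actual collection of oscillators coupled to fields when it is physically realizable [1], [2]. Quantum optical networks are also modeled using static squeezers and, more generally, static Bogoliubov components. These lie outside the physically realizable class and are understood as limits of its members [3].

Singular perturbation is the usual way of taking this limit. For passive systems, Petersen [4] showed that scaling the Hamiltonian and coupling operators gives a physically realizable approximate system. Vuglar and Petersen [5] treated systems involving both annihilation and creation operators. They showed that the approximate system is then a physically realizable system in series with a static Bogoliubov component. The fast rates are of order $1/\varepsilon$, and the transfer function error is $O(\varepsilon)$. This construction is applied to amplifier synthesis in [6].

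Related work gives upper bounds on the error of adiabatic elimination [7] and higher order corrections to the reduced model [8]. Flat gain profiles are obtained by filter synthesis in [9] and by detuned pumping in [10], and the flatness of the squeezing spectrum of a resonator cascade is studied in [11]. Convergence to a static component requires the phase to be flat as well. We know of no earlier determination of the best order of this convergence in terms of the number of oscillators.

This paper examines how far the order $\varepsilon$ in [5] can be improved without increasing the rates. Suppose the Bogoliubov component contains $r$ squeezers, the approximating system is stable, and the error is measured on a fixed band. We obtain three results.

1. For the singular perturbations of [5] with stable slow and fast dynamics, the error has order exactly $\varepsilon$, however many fast oscillators are used.
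2. If the parameters may depend freely on $\varepsilon$, the least error with $n$ oscillators has order $\varepsilon^{\lfloor 2n/r\rfloor}$. This remains true when the target has a stable dynamic part, with $n$ counting the additional oscillators.
3. For a static target, passive field couplings and $n\ge r$, the exponent is at most $n/(r+1)+1/2$. It equals $(n+1)/2$ when $r=1$. For every $r$ and every integer $k\ge3$, exactly $k(r+1)$ oscillators are needed for order $\varepsilon^{k+1/2}$.

The third result concerns networks whose pumps act only inside the cavities. It shows that squeezers can share oscillators, since treating the $r$ channels separately would take $2kr$ of them. Our constructions start from an idea of Metelmann et al. [10], who obtain amplification from dynamics that are passive in a squeezed frame.

Section II sets out the model. Section III states and proves the results. Section IV gives a second order squeezer with three oscillators, and Section V concludes.

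## II. Quantum System Model

As in [2], [5], a physically realizable system of $n$ oscillators and $m$ fields is specified by a Hamiltonian matrix, a coupling matrix and a unitary scattering matrix $S$:
$$
M=M^\dagger=\begin{bmatrix}M_1&M_2\\M_2^\#&M_1^\#\end{bmatrix},\quad
N=\begin{bmatrix}N_1&N_2\\N_2^\#&N_1^\#\end{bmatrix},\quad
K=\begin{bmatrix}S&0\\0&S^\#\end{bmatrix}.
$$
Here $\#$ denotes complex conjugation. A change of state variables makes the commutation matrix canonical, and we assume this has been done. We call $\|M_2\|$ the *pump strength* and say that the couplings are *passive* if $N_2=0$. Matrix norms are spectral norms.

We pass to position and momentum quadratures, which is a unitary change of variables, and keep the same letters. Put
$$
\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad X^\flat=\Omega^TX^T\Omega .
$$
Then $M$ is real symmetric, $N$ is real, and $K$ is orthogonal and symplectic. The system is $dx=Fx\,dt+G\,du$, $dy=Hx\,dt+K\,du$, where
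$$
F=\Omega M-\tfrac12N^\flat N,\qquad G=-N^\flat K,\qquad H=N. \tag{1}
$$
It is *stable* if $F$ is Hurwitz. The couplings are passive exactly when $N^\flat=N^T$, and $\|\Omega M-M\Omega\|=2\|M_2\|$.

The transfer function $\Phi(s)=K+H(sI-F)^{-1}G$ can be written as
$$
\Phi=(I-Z)(I+Z)^{-1}K,\qquad Z(s)=\tfrac12N(sI-\Omega M)^{-1}N^\flat . \tag{2}
$$
Since $F+N^\flat N=-F^\flat$, we have
$$
\det\Phi(s)=\frac{\det(-sI-F)}{\det(sI-F)}. \tag{3}
$$
For a stable system, the same identity gives
$$
I=\int_0^\infty e^{F^\flat t}N^\flat Ne^{Ft}dt=\int_0^\infty e^{Ft}N^\flat Ne^{F^\flat t}dt,
$$
so the realization is minimal.

We use three standard operations; see [3] for the last.

- *Time scaling.* The system $(M/h,N/\sqrt h,K)$ has transfer function $\Phi(hs)$.
- *Change of oscillator variables.* A symplectic $T$ replaces $(\Omega M,N)$ by $(T\Omega MT^{-1},NT^{-1})$. It preserves $\Phi$, $NN^\flat$ and stability.
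- *Series connection.* Feeding $(M',N',K')$ into $(M'',N'',K'')$ gives the coupling matrix $[K''N',\ N'']$, up to the ordering of variables. It adds a cross term of norm at most $\|N'\|\|N''\|$ to the Hamiltonian matrix, and it preserves stability.

**Definition 1** (see [3]). A *static Bogoliubov component* is a relation $dy=B\,du$ with $B$ real and symplectic. It *contains $r$ squeezers* if $B$ has exactly $r$ singular values greater than one. We denote these by $\sigma_1\ge\dots\ge\sigma_r$ and assume $r\ge1$.

By the Shale decomposition [3], [12], symplectic matrices with equal singular values differ by orthogonal symplectic factors on the left and right. Such factors can be absorbed into $N$ and $K$ without affecting norms, stability or passivity of the couplings. For constructions, it therefore suffices to take $m=r$ and
$$
B=B_\kappa=\begin{bmatrix}I&-\kappa\\0&I\end{bmatrix},\qquad
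\kappa=\operatorname{diag}(\kappa_a),\quad |\kappa_a|=\sigma_a-\sigma_a^{-1}. \tag{4}
$$
The signs of the $\kappa_a$ may be chosen freely, and any further channels are left uncoupled. By (2), if $K=I$ and $2Z$ is within a small distance $\eta$ of $\left[\begin{smallmatrix}0&\kappa\\0&0\end{smallmatrix}\right]$, then $\Phi=B_\kappa+O(\eta)$.

**Definition 2.** The class $\mathcal S_n(\varepsilon)$ consists of the stable systems (1) with at most $n$ oscillators and
$$
\|M\|\le1/\varepsilon,\qquad \|N\|^2\le1/\varepsilon .
$$
Its subclass with passive couplings is $\mathcal P_n(\varepsilon)$. Errors are measured by $\|\Psi\|_b=\sup_{|\omega|\le1}\|\Psi(i\omega)\|$.

These bounds on $M$ and $N$ have the same orders as those in the special class of [5, Section III-B]. Throughout, $\varepsilon>0$ is sufficiently small. The positive constants $c,C$ and those in $O(\cdot)$ may depend on the target and on $n$, but not on $\varepsilon$. We write $u\asymp v$ for $cv\le u\le Cv$. In a construction, it is enough to obtain $\|M\|,\|N\|^2=O(1/\varepsilon)$, since $\varepsilon$ can be replaced by a constant multiple.

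## III. Main Results

### A. General Singular Perturbations

Consider the family studied in [5], with fixed matrices and at least one fast oscillator:
$$
\begin{aligned}
dx_1&=(F_ax_1+F_bx_2)\,dt+G_a\,du,\\
\varepsilon\,dx_2&=(F_cx_1+F_dx_2)\,dt+G_b\,du,\\
dy&=(H_ax_1+H_bx_2)\,dt+K\,du.
\end{aligned}\tag{5}
$$
Let $\Phi_\varepsilon$ be its transfer function. Setting $\varepsilon=0$ gives the approximate system, with transfer function $\Phi_0$ and state matrix $F_0=F_a-F_bF_d^{-1}F_c$.

**Theorem 1.** *Suppose (5) is physically realizable for all small $\varepsilon>0$, and $F_0$ and $F_d$ are Hurwitz. Then $\|\Phi_\varepsilon-\Phi_0\|_b\asymp\varepsilon$, with constants depending on the family.*

*Proof.* As in [4], [5], $\Phi_\varepsilon=\Phi_0+\varepsilon\Phi_1+O(\varepsilon^2)$ uniformly on the band, with $\Phi_1$ rational. We must show that $\Phi_1\not\equiv0$. Put
$$
D(s,z)=\det(sI-F_a)\det\big(zI-F_d-F_c(sI-F_a)^{-1}F_b\big).
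$$
By (3), $\det\Phi_\varepsilon(s)=D(-s,-\varepsilon s)/D(s,\varepsilon s)$. The logarithmic derivative of this expression at $\varepsilon=0$ is $-s[\tau(s)+\tau(-s)]$, where $\tau(s)=\partial_z\log D(s,z)|_{z=0}$. As $s\to\infty$, $\tau(s)$ tends to $-\operatorname{tr}F_d^{-1}$, which has positive real part. The derivative is therefore not identically zero, and neither is $\Phi_1$. ∎

### B. Systems with Arbitrary Couplings

We now keep the approximate system obtained in [5, Theorem 3] and optimize over the systems converging to it.

**Theorem 2.** *Let $\Phi_0=\Phi_sB$, where $\Phi_s$ is the transfer function of a stable physically realizable system with $n_0\ge0$ oscillators and $B$ contains $r$ squeezers. For every $n\ge0$,*
$$
\inf_{\mathcal S_{n_0+n}(\varepsilon)}\|\Phi-\Phi_0\|_b\asymp\varepsilon^{\lfloor2n/r\rfloor}.
$$

**Remark 1.** For a positive integer $k$, order $\varepsilon^k$ thus takes exactly $\lceil kr/2\rceil$ additional oscillators. The lower bound adapts the Loewner matrix rank argument of rational interpolation [13].

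*Proof.* Put $\ell=\lfloor2n/r\rfloor$.

*Lower bound.* Take a system in $\mathcal S_{n_0+n}(\varepsilon)$ with error $\eta\le1$. Let $(F_0,G_0,H_0,K_0)$ be a minimal realization of $\Phi_0$. Its order is $\nu=2n_0$. The matrix $K_0$ has the same singular values as $B$, so the $r$th singular value of $K-K_0$ is at least $\sigma_r-1$.

Let $\varphi$ be a fixed scalar rational function whose finite poles are simple and lie in $[-i,i]$. Let $d$ be its numerator degree minus its denominator degree. We use partial fractions, the identity $H(F-s_0I)^{-1}G=K-\Phi(s_0)$, and the estimate $HF^jG=O(\varepsilon^{-j-1})$. They give
$$
H\varphi(F)G=
\begin{cases}
H_0\varphi(F_0)G_0+\varphi_\infty(K-K_0)+O(\eta),&d\le-1,\\
O(\varepsilon^{-d-1}),&d\ge-1,
\end{cases}\tag{6}
$$
where $\varphi_\infty=\lim_{s\to\infty}s\varphi(s)$.

Fix distinct points $s_1,\dots,s_{\nu+\ell+1},t_1,\dots,t_\nu$ in $[-i,i]$, and let $\chi(s)=\det(sI-F_0)$. For $1\le a\le\nu$ and $0\le j\le\ell$, define row functions and column functions by
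$$
\text{rows:}\quad\frac1{s-s_a},\quad\frac{\varepsilon^{-j}\chi(s)}{\prod_{b=1}^{\nu+j+1}(s-s_b)};\qquad
\text{columns:}\quad\frac1{s-t_a},\quad\frac{(\varepsilon s)^j\chi(s)}{\prod_{b=1}^{\nu}(s-t_b)}.
$$
Form the matrix with blocks $H\varphi(F)\psi(F)G$, where $\varphi$ runs over the rows and $\psi$ over the columns. Its rank is at most $\nu+2n$.

Group the functions indexed by $a$ into one leading block. By (6) and $\chi(F_0)=0$, the matrix is within $O(\eta\varepsilon^{-\ell})$ of a bounded block upper triangular matrix. The leading diagonal block of the latter is
$$
\big[H_0(F_0-s_aI)^{-1}(F_0-t_bI)^{-1}G_0\big]_{a,b=1}^{\nu},
$$
which is fixed and has rank $\nu$ by minimality. The other $\ell+1$ diagonal blocks equal $K-K_0$.

Compress each diagonal block to its leading $\nu$, respectively $r$, singular vectors. This gives a block triangular matrix of size $\nu+r(\ell+1)>\nu+2n$ with uniformly bounded inverse. A perturbation of size $O(\eta\varepsilon^{-\ell})$ makes it singular. Hence $\eta\ge c\varepsilon^\ell$.

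*Upper bound.* The case $\ell=0$ is trivial. Let $\Delta=\operatorname{diag}(\delta_j)$ have distinct nonzero real entries, and let $V$ be a complex matrix with nonzero columns $v_j$. For $0<\gamma\le1$, take
$$
M=\begin{bmatrix}\Delta&0\\0&\Delta\end{bmatrix},\qquad
N=\begin{bmatrix}\operatorname{Re}V&-\operatorname{Im}V\\\gamma\operatorname{Im}V&\gamma\operatorname{Re}V\end{bmatrix},\qquad K=I. \tag{7}
$$
Then $F$ is the real form of $-i\Delta-\frac\gamma2V^\dagger V$. An eigenvector of this matrix with eigenvalue in the closed right half plane would lie in $\ker V$ and be an eigenvector of $\Delta$. This is impossible, so (7) is stable.

Near $s=0$, all blocks of $2Z$ are $O(\gamma)$ except the upper right block, which is
$$
f(s)=\frac12\sum_j\left(\frac{v_jv_j^\dagger}{\delta_j-is}+\frac{v_j^\#v_j^T}{\delta_j+is}\right).
$$
Take all $\kappa_a>0$ in (4), and treat the channels in pairs. For a pair, put $w=(\sqrt{\kappa_1},i\sqrt{\kappa_2})^T$ and expand
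$$
\phi(x)=1-\frac{x^\ell}{\prod_{j=1}^\ell(x-j)}=\sum_{j=1}^\ell\frac{c_j}{j-x}.
$$
The $c_j$ are real and nonzero. Choose $(\delta_j,v_j)=(j,\sqrt{c_j}\,w)$ if $c_j>0$, and $(-j,\sqrt{-c_j}\,w^\#)$ otherwise. Then
$$
f(s)=\tfrac12\big[\phi(is)ww^\dagger+\phi(-is)w^\#w^T\big]=\operatorname{diag}(\kappa_1,\kappa_2)+O(s^\ell).
$$
If a single channel remains, put $t=\lceil\ell/2\rceil$. Choose $\delta_j=\pm j$ and real $v_j\ne0$ such that
$$
f(s)=\sum_{j=1}^t\frac{\delta_jv_j^2}{s^2+j^2}=\kappa_r\left(1-\frac{s^{2t}}{\prod_{j=1}^t(s^2+j^2)}\right).
$$
In total we have used $\lceil r\ell/2\rceil\le n$ oscillators. Set $\gamma=\varepsilon^\ell$ and scale time with $h=\varepsilon$. The resulting system approximates $B$ with error $O(\varepsilon^\ell)$ on the band. Connecting it in series with $\Phi_s$ proves the upper bound. ∎

### C. A Lower Bound for Passive Couplings

For $\gamma<1$, the couplings in (7) involve creation operators. Excluding such couplings changes the exponent.

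**Theorem 3.** *Let $B$ contain $r$ squeezers, and let $n\ge r$. Every stable system (1) with at most $n$ oscillators, passive couplings and pump strength at most $1/\varepsilon$ satisfies*
$$
\|\Phi-B\|_b\ge c\,\varepsilon^{\frac n{r+1}+\frac12},
$$
*where $c>0$ depends only on $B$ and $n$. If such a system has fewer than $r$ oscillators, its error is at least $\sigma_r-1$.*

**Remark 2.** No bound on $M_1$ or $N_1$ is assumed. Detunings, beam splitter interactions and mirror couplings may be arbitrarily large, and any number of time scales is allowed.

The proof uses two lemmas.

**Lemma 1.** *Suppose a stable system satisfies $\|\Phi(i\omega)-B\|\le\eta$ for $|\omega|\le\beta$. If $\eta$ is below a constant depending only on $B$, then the eigenvalues $\lambda$ of $F$ satisfy*
$$
|\lambda|>\beta,\qquad\sum_\lambda\frac{|\operatorname{Re}\lambda|}{|\lambda|^2}\le\frac{C\eta}\beta .
$$

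*Proof.* Since $\det B=1$, the argument of $\det\Phi(i\omega)$ changes by $O(\eta)$ across the interval. By (3),
$$
\sum_\lambda\int_{-\beta}^{\beta}\frac{|\operatorname{Re}\lambda|}{|i\omega-\lambda|^2}\,d\omega\le C\eta .
$$
Each integral is the angle subtended by $[-i\beta,i\beta]$ at $\lambda$. This angle is at least $\pi/2$ if $|\lambda|\le\beta$, which is impossible for small $\eta$. Thus $|i\omega-\lambda|\le2|\lambda|$, and the second claim follows. ∎

**Lemma 2.** *Let $0<\varepsilon<1$ and $\alpha>1$. Let $b_0=1,b_1,\dots,b_{n-1}$ be a positive log-concave sequence with maximum $b$. Suppose that, for every $j$,*
$$
b_j\le\max\{\varepsilon^{\alpha-2j},\,b\varepsilon^{r(\alpha-1)}\},\qquad
b_j\le\max\{\varepsilon^{r\alpha-2j},\,b\varepsilon^{\alpha-1}\}. \tag{8}
$$
*Then $\alpha\le n/(r+1)+1/2$.*

*Proof.* The first inequality at $j=0$ gives $b>1$. Write $b=b_t=\varepsilon^{-dt}$, with $1\le t\le n-1$ and $d>0$. The second inequality at $j=t$ gives $(2-d)t\ge r\alpha$.

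Let $x,y$ be the least multiples of $1/r$ with $x\ge\alpha/(2-d)$ and $y\ge(\alpha-1)/d$. Then $x>1/2$, $y\ge1/r$ and $rx\le t$. By log-concavity, $b_j\ge\varepsilon^{-dj}$ for $0\le j\le t$. For each such integer $j$, (8) therefore gives
$$
(j\ge x\ \text{ or }\ t-j\ge ry)\qquad\text{and}\qquad(j\ge rx\ \text{ or }\ t-j\ge y).
$$
Taking $j=\lceil x\rceil-1$ in the first statement and $j=rx-1$ in the second, we obtain
$$
n\ge x+ry,\qquad n\ge rx+\lceil y\rceil. \tag{9}
$$
We also have $\alpha/x+(\alpha-1)/y\le2$. With $u=x+y$ and $v=x-y$, this reads
$$
\alpha-\frac12\le\frac u2+\frac{v(1-v)}{2u}. \tag{10}
$$
There are three cases.

- If $v\le0$, the right side of (10) is at most $u/2$.
- If $v>0$ and $x\ge1$, then $v\ge1/r$ and $u\ge1+1/r$. Hence $(1-v)/u\le(r-1)/(r+1)$, and the right side is at most $(rx+y)/(r+1)$.
- If $v>0$ and $x<1$, then $1-v<u$ because $x>1/2$. The right side is at most $x\le(rx+1)/(r+1)$.

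In each case, (9) bounds the result by $n/(r+1)$. ∎

*Proof of Theorem 3.* Suppose first that there are $n'<r$ oscillators. The symplectic matrix $\Phi(0)K^{-1}=I+NF^{-1}N^T$ preserves the range of $N$. It is the identity on the orthogonal complement, whose dimension is at least $2(m-n')$. Its singular values occur in reciprocal pairs, so at most $n'$ of them exceed one. Hence $\|\Phi(0)-B\|\ge\sigma_r-1$.

We may now assume that there are exactly $n\ge r$ oscillators. Let $\eta$ be the error. The claimed exponent is at least one, so we may also assume that $\eta/\varepsilon$ is below any fixed positive constant. Scale time so that $\|M_2\|\le1$ and the band is $|\omega|\le\varepsilon$.

*Step 1: the characteristic polynomial.* Write
$$
p(s)=\frac{\det(sI-F)}{\det(-F)}=\sum_{j=0}^{2n}p_js^j,\qquad b_j=p_{2j}.
$$
All coefficients are positive, and $p_0=1$. Lemma 1 gives $p_1\le C\eta/\varepsilon$, and it gives $|p|\le4^n$ on the band.

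All minors of the Hurwitz matrix of a stable polynomial with positive coefficients are nonnegative [14]. Its $2\times2$ minors give $p_jp_{j+1}\ge p_{j-1}p_{j+2}$. It follows that $(b_j)$ is log-concave and that $p_{2j+1}\le p_1b_j$ for $0\le j\le n-1$. Put
$$
b=\max_{j\le n-1}b_j,\qquad P=\max_{j\le n}b_j,\qquad\zeta=\frac\eta\varepsilon\cdot\frac bP .
$$
For real $s\in[2,3]$, we have $P\le p(s)\le CP$. By (3),
$$
1-\det\Phi(s)=\frac{2\sum_jp_{2j+1}s^{2j+1}}{p(s)}\le C\zeta. \tag{11}
$$

*Step 2: $\Phi$ is almost constant on $[2,3]$.* Passive coupling gives $F+F^T\le2I-N^TN$ and $G=-N^TK$. Hence, for real $u$ and $s\in[2,3]$,
$$
2(s-1)\|(sI-F)^{-1}Gu\|^2\le\|u\|^2-\|\Phi(s)u\|^2. \tag{12}
$$
Thus $\Phi(s)$ is a contraction. By (11), all its singular values are at least $1-C\zeta$. Then (12) gives $\|(sI-F)^{-1}G\|^2\le C\zeta$.

Apply the same argument to the realization $(F^T,-N^T,N,I)$, whose transfer function is $K\Phi(s)^T$. It gives $\|H(sI-F)^{-1}\|^2\le C\zeta$. Therefore
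$$
\Phi(s)-\Phi(2)=(2-s)H(sI-F)^{-1}(2I-F)^{-1}G=O(\zeta),\qquad s\in[2,3].
$$

*Step 3: comparison of the two scales.* Since $\Phi(2)$ is a contraction, the $r$th singular value of $B-\Phi(2)$ is at least $\sigma_r-1$. Choose matrices $X,Y$ of bounded norm with $X(B-\Phi(2))Y=I_r$, and put $\Gamma(s)=X(\Phi(s)-\Phi(2))Y$. Then $\Gamma=I+O(\eta)$ on the band, and $\Gamma=O(\zeta)$ on $[2,3]$.

The function $\Gamma$ has a realization with state matrix $F$. By the Schur determinant formula, $p\det\Gamma$ and $p\det(I-\Gamma)$ are polynomials of degree at most $2n$. We have the estimates
$$
\begin{aligned}
p-p\det\Gamma&=O(\eta)\ \text{ on the band},& p\det\Gamma&=O(P\zeta^r)\ \text{ on }[2,3],\\
p\det(I-\Gamma)&=O(\eta^r)\ \text{ on the band},& p-p\det(I-\Gamma)&=O(P\zeta)\ \text{ on }[2,3].
\end{aligned}
$$
The two polynomials in each line sum to $p$. By equivalence of norms, the $j$th coefficient of any polynomial $q$ of degree at most $2n$ is bounded both by $C\varepsilon^{-j}\sup_{|\omega|\le\varepsilon}|q(i\omega)|$ and by $C\sup_{[2,3]}|q|$. Since $P\zeta^j\le b(\eta/\varepsilon)^j$ for $j\ge1$, we obtain, with some $C\ge1$,
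$$
b_j\le C\big(\eta\varepsilon^{-2j}+b(\eta/\varepsilon)^r\big),\qquad
b_j\le C\big(\eta^r\varepsilon^{-2j}+b\,\eta/\varepsilon\big).
$$
Define $\alpha$ by $\varepsilon^\alpha=2C\eta$. Then $\alpha>1$ because $\eta/\varepsilon$ is small, and (8) holds. Lemma 2 gives the result. ∎

### D. Attaining the Bound with Passive Couplings

**Theorem 4.** *Let $B$ contain $r$ squeezers, let $k\ge1$ be an integer, and write $\mathcal E_n(\varepsilon)=\inf_{\mathcal P_n(\varepsilon)}\|\Phi-B\|_b$.*

*(i) If $n=k(r+1)-1$, then $\mathcal E_n(\varepsilon)=O(\varepsilon^k)$.*

*(ii) If $n=k(r+1)$, and either $r=1$ or $k\ge3$, then $\mathcal E_n(\varepsilon)\asymp\varepsilon^{k+1/2}$.*

**Remark 3.** For $r=1$, Theorems 3 and 4 give $\mathcal E_n(\varepsilon)\asymp\varepsilon^{(n+1)/2}$ for every $n\ge1$. For $r=2$, which includes the ideal phase-insensitive amplifier, they show that order $\varepsilon^k$ takes exactly $3k-1$ oscillators for every $k\ge1$.

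The construction needs a matrix function that is flat both at zero and at infinity and has all its poles on the imaginary axis. The next lemma provides one.

**Lemma 3.** *There are a real diagonal matrix $\Delta=\operatorname{diag}(\delta_j)$ of size at most $k(r+1)-1$, a real matrix $V$ with nonzero columns $v_j\in\mathbb R^r$, and a choice of signs in (4), with the following properties.*

*(a) The $\delta_j^2$ are distinct and positive, and $f(s):=V\Delta(s^2I+\Delta^2)^{-1}V^T=\kappa+O(s^{2k})$ as $s\to0$.*

*(b) The matrix $V\Delta^{2j+1}V^T$ is zero for $0\le j<k-1$ and invertible for $j=k-1$.*

*(c) If $r=1$ or $k\ge3$, then for every real traceless $r\times r$ matrix $X$ there is a real matrix $U_0$, with columns $u_j\perp v_j$, such that $VU_0^T=X$ and $V\Delta^{-2}U_0^T=0$.*

*Proof.* Let $\Sigma=\operatorname{diag}(1,-1,1,\dots)$ have size $k-1$, and let $A=\Sigma\operatorname{diag}(1,\dots,k-1)$. We first find a real invertible diagonal $E$, a real symmetric $R_0$ and a real $r\times(k-1)$ matrix $W$ such that
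$$
Q(z)=\det\begin{bmatrix}E+z^kR_0&z^kW\\-W^T&z\Sigma-A\end{bmatrix} \tag{13}
$$
has $k(r+1)-1$ distinct positive roots. This number is also an upper bound for its degree. For $k=1$, take $E=I$ and $R_0=-\operatorname{diag}(1,\dots,r)$.

*Step 1: positive roots for $k\ge2$.* Call a real symmetric pencil *alternating* if it is congruent to $\operatorname{diag}(\tau_j(z-\beta_j))$, where $0<\beta_1<\dots<\beta_{k-1}$ and the signs $\tau_j$ alternate.

We add one channel at a time, with $E=\operatorname{diag}(E_j)$, $R_0=\operatorname{diag}(\rho_j)$ and rows $w_j^T$ of $W$. With $a$ channels, the determinant (13) is
$$
Q_a=\det L_a\prod_{j\le a}(E_j+\rho_jz^k),\qquad
L_a(z)=z\Sigma-A+\sum_{j\le a}\frac{z^kw_jw_j^T}{E_j+\rho_jz^k}.
$$
At infinity, $L_a(z)=z\Sigma-A_a+O(z^{-k})$, where $A_a=A-\sum_{j\le a}w_jw_j^T/\rho_j$. The induction hypothesis is that $Q_a$ has $ak+k-1$ distinct positive roots and that $z\Sigma-A_a$ is alternating. It holds for $a=0$.

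Write
$$
\psi(x)=\prod_{j=1}^{k-1}(1-x/j)=\psi_0(x)+\psi_*x^{k-1},\qquad\deg\psi_0\le k-2 .
$$
Fix $\theta>0$ so small that $x\psi(x)-\theta$ has $k$ simple positive roots. Let $q(z)=\prod_j(z-\beta_j)$ be the monic characteristic polynomial of $z\Sigma-A_a$. The numbers $q'(\beta_j)$ alternate in sign, so the $\tau_jq'(\beta_j)$ have a common sign $\sigma$.

Since $\psi_0(0)=1$, matching residues gives, for large $\Lambda$, a real vector $w=O(\Lambda^{-1/2})$ with
$$
w^T(z\Sigma-A_a)^{-1}w=\frac{\pi(z)}{q(z)},\qquad\pi(z)=\sigma\Lambda^{-1}\psi_0(z/\Lambda).
$$
Set $w_{a+1}=w$, $E_{a+1}=-\sigma\theta$ and $\rho_{a+1}=\rho=\sigma\psi_*\Lambda^{-k}$. Then
$$
Q_{a+1}/Q_a=-\sigma\theta+\rho z^k+z^kw^TL_a(z)^{-1}w .
$$
As $\Lambda\to\infty$, $Q_{a+1}\to-\sigma\theta Q_a$ coefficientwise, so the old roots persist. At $z=\Lambda x$ with $x>0$, the quotient tends locally uniformly to $\sigma(x\psi(x)-\theta)$. This gives $k$ further positive roots, of order $\Lambda$.

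The new pencil has monic characteristic polynomial $\tilde q=q+\pi/\rho$, and $\Lambda^{1-k}\tilde q(\Lambda x)\to\psi(x)/\psi_*$. Its roots are thus simple, positive and of order $\Lambda$. Moreover,
$$
w^T(z\Sigma-A_{a+1})^{-1}w=\pi/\tilde q .
$$
At the roots of $\tilde q$, we have $\pi=-\rho q$, which has constant sign there. The residues of $\pi/\tilde q$ therefore alternate. A symmetric pencil with simple real eigenvalues is diagonalizable by congruence, and the signs of its diagonal form are those of these residues. The new pencil is alternating, which completes the induction.

*Step 2: properties (a) and (b).* Put
$$
R(z)=R_0+W(z\Sigma-A)^{-1}W^T,\qquad\hat f(z)=(E+z^kR(z))^{-1}.
$$
As $Q$ has full degree, $R_0$ is invertible. Hence $\hat f=E^{-1}+O(z^k)$ at zero, and $\hat f=z^{-k}R_0^{-1}+O(z^{-k-1})$ at infinity.

The function $\hat f$ is symmetric, and it is the upper left block of the inverse of the matrix in (13). The roots $z_j$ of $Q$ are simple, so the poles of $\hat f$ are simple and its residues have rank one. Discarding any roots that are not poles, we can write
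$$
\hat f(z)=\sum_j\frac{\delta_jv_jv_j^T}{z_j-z},\qquad\delta_j=\pm\sqrt{z_j}.
$$
Set $f(s)=\hat f(-s^2)$. Multiplying $V$ on the left by a positive diagonal matrix gives the required values $|\kappa_a|$. This proves (a) and (b). The scaling preserves (c), so we omit it in the last step.

*Step 3: property (c).* For $r=1$, take $U_0=0$. Let $k\ge3$. We first arrange that no nonzero traceless pencil $Y(z)=zY_0+Y_1$ commutes with $E^{-1}R(z)$. This is a full rank condition on a linear system whose coefficients are polynomial in $(R_0,W)$. If it holds at one point, it holds on a dense set.

Take $R_0$ tridiagonal with nonzero entries next to the diagonal, and let every column of $W$ be the first unit vector $e_1$. Then $R=R_0+\phi(z)e_1e_1^T$, where $\phi$ has $k-1\ge2$ poles. If $Y$ commutes with $E^{-1}R$, the commutator $[Y(z),E^{-1}e_1e_1^T]$ vanishes at these poles, and hence identically. So $e_1$ is an eigenvector of $Y(z)$, and $Y(z)$ commutes with $E^{-1}R_0$, for which $e_1$ is cyclic. Thus $Y(z)$ is scalar and, being traceless, zero.

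A small perturbation of the pair $(R_0,W)$ from Step 1 therefore satisfies the condition. It keeps the roots of $Q$ simple and positive, so Step 2 applies to it.

Now consider the linear map sending $(u_j)$, with $u_j\perp v_j$, to the pair of traceless matrices
$$
\Big(\sum_jv_ju_j^T,\ \sum_jz_j^{-1}v_ju_j^T\Big).
$$
If it is not onto, there is a nonzero traceless pencil $Y$ such that $Y(z_j)v_j$ is a multiple of $v_j$ for every $j$. Then $Y\hat f-\hat fY^T$ has no poles and vanishes at infinity, so it is zero. Thus
$$
(E+z^kR)Y=Y^T(E+z^kR).
$$
The Taylor terms of degree at most one give $EY=Y^TE$, and then $RY=Y^TR$. So $Y$ commutes with $E^{-1}R$, a contradiction. ∎

*Proof of Theorem 4.* The lower bound in (ii) follows from Theorem 3. For the upper bounds, take $\Delta,V$ from Lemma 3 and set
$$
M=\operatorname{diag}(\Delta,\Delta),\qquad N=\operatorname{diag}(V,U),\qquad K=I, \tag{14}
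$$
with $U$ to be chosen. Then $N^\flat=\operatorname{diag}(U^T,V^T)$. Writing $D=(s^2I+\Delta^2)^{-1}$, we have
$$
2Z(s)=\begin{bmatrix}sVDU^T&f(s)\\-U\Delta DU^T&sUDV^T\end{bmatrix}. \tag{15}
$$
We will choose small $g,h$ with $gh=\varepsilon$, and put $\mu=g^{2k-1}$. The aim is a stable system with passive couplings, rates $O(1/g)$, and error $O(h^{2k})$ for $|s|\le h$. Time scaling by $h$ then gives rates $O(1/\varepsilon)$ and the same error on the unit band.

*Step 1: accuracy and stability.* For (i), take $g=h=\sqrt\varepsilon$ and $U=\mu V$. The system is a case of (7), so it is stable. By (15), its error is $O(h^{2k}+\mu h+\mu^2)=O(\varepsilon^k)$.

For (ii), take
$$
g=\varepsilon^{\frac{2k-1}{4k}},\qquad h=\varepsilon^{\frac{2k+1}{4k}},\qquad
\gamma=\mu g^2=h^{2k-1},\qquad U=\mu U_0+\gamma V .
$$
Here $U_0$ comes from Lemma 3(c) with $X=I-re_1e_1^T$.

If $r=1$, then $U_0=0$. The system is again a case of (7), and its error is $O(h^{2k}+\gamma h+\gamma^2)=O(h^{2k})$.

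If $k\ge3$, then $(2k-1)^2\ge k(2k+1)$, which means that $\mu^2\le\gamma h$. The skew-symmetric matrix $\Omega M$ has simple eigenvalues $\pm i\delta_j$, with eigenvectors $(e_j,\pm ie_j)$. Since $u_j\perp v_j$, first order perturbation gives the eigenvalues of $F$ as
$$
\pm i\delta_j-\tfrac12\gamma\|v_j\|^2+O(\mu^2).
$$
Hence the system is stable. As $V\Delta^{-2}U_0^T=0$ and $h\le g$, its error is
$$
O(h^{2k}+\mu h^3+\gamma h+\mu^2)=O(h^{2k})=O(\varepsilon^{k+1/2}).
$$

*Step 2: making the coupling matrix small.* In all cases $\|U\|=O(\mu)$. We find oscillator variables in which
$$
\|M\|=O(1/g),\qquad\|N\|=O(\sqrt\mu). \tag{16}
$$
Put $\mathcal A=\Omega M$ and $\Xi=[V\ \ 0]$. Since $\Omega\mathcal A^T=-\mathcal A\Omega$,
$$
\Xi\mathcal A^j\,\Omega\,(\Xi\mathcal A^l)^T=(-1)^l\,\Xi\mathcal A^{j+l}\Omega\Xi^T .
$$
This equals $\pm V\Delta^{j+l}V^T$ for odd $j+l$, and zero for even $j+l$. By Lemma 3(b), it vanishes for $j+l<2k-1$ and is invertible for $j+l=2k-1$. The rows of $\Xi,\Xi\mathcal A,\dots,\Xi\mathcal A^{2k-1}$ therefore form a basis of a symplectic subspace. Let the rows of $\Xi'$ be a basis of its symplectic complement.

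Define $T_g$ to have block rows
$$
g^{\,j-k+1/2}\,\Xi\mathcal A^j\quad(0\le j\le2k-1)\qquad\text{and}\qquad\Xi'.
$$
Then $\|T_g^{-1}\|=O(\mu^{-1/2})$ and $\|\Xi T_g^{-1}\|=\sqrt\mu$. Hence $\|NT_g^{-1}\|=O(\sqrt\mu)$. The block rows of $T_g\mathcal AT_g^{-1}$ are bounded as follows.

- For $j<2k-1$, row $j$ of $T_g\mathcal A$ is $1/g$ times row $j+1$ of $T_g$. This contributes $O(1/g)$.
- For $j=2k-1$, the row is $\sqrt\mu\,\Xi\mathcal A^{2k}T_g^{-1}=O(1)$.
- The rows of $\Xi'\mathcal A$ are symplectically orthogonal to $\Xi\mathcal A^j$ for $j\le2k-2$. By a dimension count, they are fixed combinations of the rows of $\Xi$ and $\Xi'$. Thus $\Xi'\mathcal AT_g^{-1}=O(1)$.

Finally, $T_g\Omega T_g^T$ converges as $g\to0$ to an invertible skew-symmetric matrix. Indeed, its $(j,l)$ block carries the factor $g^{j+l-2k+1}$ and vanishes whenever this exponent is negative. Multiplying $T_g$ on the left by a suitable bounded matrix with bounded inverse therefore makes it symplectic. This proves (16).

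*Step 3: one further cavity in case (ii).* Place a passive cavity in the first channel, ahead of the system. Give it detuning $1/g$ and coupling $\sqrt{r\mu}$, so that it acts on the annihilation field by
$$
\frac{s+i/g-r\mu/2}{s+i/g+r\mu/2}.
$$
Remove its phase at $s=0$ with a static phase shift. Its derivative for $|s|\le h$ is $O(\mu g^2)=O(\gamma)$, so it adds an error $O(\gamma h)=O(h^{2k})$. The series connection is stable, satisfies (16), and has at most $k(r+1)$ oscillators.

*Step 4: making the couplings passive.* In (14), $NN^\flat=\operatorname{diag}(VU^T,UV^T)$. The cavity adds $r\mu e_1e_1^T$ to each block. Thus the complete system satisfies
$$
NN^\flat=\mu\operatorname{diag}(\Pi,\Pi),
$$
where $\Pi=VV^T$ in case (i) and $\Pi=I+g^2VV^T$ in case (ii). In both cases $\Pi$ is positive definite, and $\Pi$ and $\Pi^{-1}$ are bounded.

The matrix $\hat N=\mu^{-1/2}\operatorname{diag}(\Pi,\Pi)^{-1/2}N$ is bounded by (16), and $\hat N\Omega\hat N^T=\Omega$. Its rows can therefore be taken as the quadratures of the first $r$ oscillators and completed to a symplectic matrix $T$. Such completions can be chosen continuously near any given $\hat N$. By compactness, $T$ and $T^{-1}=T^\flat$ can be taken uniformly bounded.

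In the new variables, (16) still holds and
$$
NT^{-1}=\sqrt\mu\,\operatorname{diag}\big([\Pi^{1/2}\ \ 0],\,[\Pi^{1/2}\ \ 0]\big).
$$
These couplings are passive. Time scaling by $h$ completes the proof. ∎

**Remark 4.** Higher order has a cost in settling time. Suppose a system in $\mathcal S_n(\varepsilon)$ approximates a static target with small error $\eta$. Lemma 1 with $\beta=1$ shows that every decay rate is $O(\eta\varepsilon^{-2})$. An error $o(\varepsilon)$ thus forces all decay rates to be $o(1/\varepsilon)$. Light damping, as in the constructions above, cannot be avoided.

## IV. Illustrative Example

We approximate the single channel squeezer $B_\kappa$, with $\kappa>0$, by a chain of three oscillators. The field meets the first oscillator through a mirror, with coupling operator $\sqrt{5\kappa\varepsilon}\,a_1$ and $S=1$. The Hamiltonian is $\frac12(q^TM_qq+p^TM_pp)$, where
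$$
M_q=\begin{bmatrix}0&5&0\\5&-6/\varepsilon&1/\varepsilon\\0&1/\varepsilon&-1/\varepsilon\end{bmatrix},\qquad
M_p=\begin{bmatrix}0&5/\varepsilon&0\\5/\varepsilon&-6&1\\0&1&-1\end{bmatrix}.
$$
All rates are $O(1/\varepsilon)$, and the coupling is passive. Put
$$
\Delta=\begin{bmatrix}0&5&0\\5&-6&1\\0&1&-1\end{bmatrix},\qquad
T=\operatorname{diag}(\varepsilon^{-3/4},\varepsilon^{1/4},\varepsilon^{1/4}).
$$
Then $M_q=\varepsilon^{-1/2}T^{-1}\Delta T^{-1}$ and $M_p=\varepsilon^{-1/2}T\Delta T$. Hence $F$ is similar to the real form of $-i\varepsilon^{-1/2}\Delta-\frac52\kappa\varepsilon\,e_1e_1^T$. No eigenvector of $\Delta$ has zero first entry, so the system is stable for every $\varepsilon>0$.

The upper right entry of $2Z$ is
$$
\kappa\,\frac{625+750\varepsilon s^2}{625+750\varepsilon s^2+89\varepsilon^2s^4+\varepsilon^3s^6},
$$
and on the band
$$
2Z(s)=\begin{bmatrix}0&\kappa\\0&0\end{bmatrix}
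+\kappa\varepsilon^2\begin{bmatrix}\frac35s&-\frac{89}{625}s^4\\0&\frac35s\end{bmatrix}+O(\varepsilon^3).
$$
Thus $\|\Phi-B_\kappa\|_b\asymp\varepsilon^2$. By Theorem 1, no family (5) with stable slow and fast dynamics achieves this order. By Theorem 3, a stable system with passive coupling and pump strength $O(1/\varepsilon)$ cannot exceed this order with three oscillators, and cannot reach it with two.

## V. Conclusion

The singular perturbations of [5] converge at exactly first order when their slow and fast dynamics are stable. With rates of the same size, the best exponent obtainable from $n$ additional oscillators is $\lfloor2n/r\rfloor$.

For a static target, passive couplings and $n\ge r$, the exponent lies between $\lfloor(n+1)/(r+1)\rfloor$ and $n/(r+1)+1/2$. The upper value is attained when $r=1$, and when $n=k(r+1)$ with $k\ge3$. We have not determined the passive coupling exponent for the remaining values of $n$, or for targets with a dynamic part.

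## References

[1] M. R. James, H. I. Nurdin and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Trans. Automat. Control*, vol. 53, no. 8, pp. 1787–1803, 2008.

[2] A. J. Shaiju and I. R. Petersen, "A frequency domain condition for the physical realizability of linear quantum systems," *IEEE Trans. Automat. Control*, vol. 57, no. 8, pp. 2033–2044, 2012.

[3] J. E. Gough, M. R. James and H. I. Nurdin, "Squeezing components in linear quantum feedback networks," *Phys. Rev. A*, vol. 81, 023804, 2010.

[4] I. R. Petersen, "Singular perturbation approximations for a class of linear quantum systems," *IEEE Trans. Automat. Control*, vol. 58, no. 1, pp. 193–198, 2013.

[5] S. L. Vuglar and I. R. Petersen, "Singular perturbation approximations for general linear quantum systems," in *Proc. Australian Control Conference*, pp. 459–463, 2012; arXiv:1208.6155.

[6] I. R. Petersen, M. R. James, V. Ugrinovskii and N. Yamamoto, "A systems theory approach to the synthesis of minimum noise phase-insensitive quantum amplifiers," arXiv:1802.03887, 2018.

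[7] O. Techakesari and H. I. Nurdin, "Error bounds for finite-dimensional approximations of input-output open quantum systems by subspace truncation and adiabatic elimination," arXiv:1509.02629, 2015.

[8] J. Neuser, M. Janovitch, M. Brunelli and P. P. Potts, "Prodiabatic elimination: Higher order elimination of fast variables with quantum noise," arXiv:2602.21896, 2026.

[9] O. Naaman and J. Aumentado, "Synthesis of parametrically-coupled networks," arXiv:2109.11628, 2021.

[10] A. Metelmann et al., "Quantum-limited amplification without instability," arXiv:2208.00024, 2022.

[11] C.-H. Wang and T. Zhong, "Generating broadband optical squeezing via cascaded micro-ring resonators," arXiv:2607.28493, 2026.

[12] S. L. Braunstein, "Squeezing as an irreducible resource," *Phys. Rev. A*, vol. 71, 055801, 2005.

[13] A. C. Antoulas and B. D. O. Anderson, "On the scalar rational interpolation problem," *IMA J. Math. Control Inform.*, vol. 3, pp. 61–88, 1986.

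[14] B. A. Asner, Jr., "On the total nonnegativity of the Hurwitz matrix," *SIAM J. Appl. Math.*, vol. 18, no. 2, pp. 407–414, 1970.
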